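\documentclass[aps,pra,11pt,tightenlines]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathbb I}
\newcommand{\bigO}{\mathcal O}
\newcommand{\patch}{\mathcal R}

\begin{document}

\title{\large Measuring Gapped Ground States of Unknown Hamiltonians\\ with Polylogarithmic Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An unknown pure qudit can be learned from a stream of copies while the total disturbance of the copies grows only polylogarithmically [arXiv:2605.09019]. We prove that the same phenomenon occurs for the unique gapped ground state of every lattice Hamiltonian with bounded finite-range interactions, in every spatial dimension, although the measured region is then in a mixed state. The learner knows the geometry and a lower bound on the gap. It does not know the couplings, cannot run the true dynamics, and has no quantum memory. For fixed gap and confidence, it estimates a local observable to accuracy $\epsilon$ from the optimal number $\bigO(\epsilon^{-2})$ of copies, with expected cumulative disturbance $\polylog(1/\epsilon)$, independently of the system size. Each copy undergoes one ancilla-assisted two-outcome projective measurement of radius $\bigO(\log(1/\epsilon))$. In the worst case this radius is necessary, and nonadaptive protocols cause disturbance $\Omega(\epsilon^{-2})$.
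As a consequence, if the ground state is translation invariant on a torus of $n$ sites, a single copy yields a local expectation value to accuracy $\widetilde\bigO(n^{-1/2})$ while its expected energy rises by only $\polylog n$. Without any geometry, a unique ground state with gap at least $\Delta$ of a Hamiltonian with $m$ known Pauli terms and unknown bounded couplings can be learned in polynomial time, in the form of a parent Hamiltonian. Over $T$ copies the regret is $\poly(m,1/\Delta,\log T)$ and the infidelity at time $t$ is $\poly(m,1/\Delta,\log T)/t$.
\end{abstract}

\maketitle

\section{Introduction}

Estimating an expectation value to accuracy $\epsilon$ takes about $\epsilon^{-2}$ copies of a state, and a direct measurement typically damages a constant fraction of them. Tomography with low regret~\cite{LHT,LTT} asks how much of this damage can be avoided when the copies arrive one at a time. In round $t$ the learner performs a two-outcome projective measurement. One of the outcomes, which we call a \emph{click}, has probability $q_t$, and the cost of the experiment is
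\begin{equation}\label{eq:regret}
 \Reg(T):=\sum_{t=1}^T q_t .
\end{equation}
A measurement that rarely clicks barely changes the state: the expected infidelity of copy $t$ after the measurement is at most $2q_t$. Lumbreras and Tomamichel~\cite{LT} learn a pure state of dimension $d$ with regret $\bigO(d^3\log^2T)$. They attribute this to the geometry of pure states, and ask how far their tools extend to structured states.

Many-body systems present two obstacles. The dimension is exponential in the number of sites. More seriously, a local measurement sees a reduced state that is mixed and typically of full rank, and for general mixed states the regret of quantum bandits grows like $\sqrt T$~\cite{LHT}. We show that a spectral gap removes both obstacles, even though the Hamiltonian is unknown and need not be determined by its ground state.

\textbf{Main result (informal theorem).}
Let $\psi$ be the unique ground state, with gap at least a known constant, of an unknown Hamiltonian with bounded finite-range interactions on a $D$-dimensional lattice. Let $O$ be a local observable. There is an adaptive protocol without quantum memory that estimates $\langle\psi|O|\psi\rangle$ to accuracy $\epsilon$, with constant confidence, using
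\begin{equation}
 T=\bigO(\epsilon^{-2})\ \text{copies},\qquad
 \E[\Reg(T)]=\big(\log(1/\epsilon)\big)^{\bigO(D)} .
\end{equation}
Each measurement acts on ancillas and on the sites within distance $\bigO(\log(1/\epsilon))$ of $O$, and has a circuit of size $\polylog(1/\epsilon)$. None of these bounds depends on the size of the lattice.

The formal statement is Theorem~\ref{thm:main}. It assumes neither frustration-freeness, nor translation invariance, nor stability of the gap under perturbations. Theorem~\ref{thm:lower} shows that adaptivity and a logarithmic radius are both necessary.

The same method gives two further results. Theorem~\ref{thm:tomography} gives online tomography of the whole state, for Hamiltonians with $m$ terms and no geometric structure. The estimate is described by a parent Hamiltonian, the regret is polynomial in $m$, the inverse gap and $\log T$, and the running time is polynomial. For comparison, the bound of~\cite{LT} on $n$ qubits is of order $8^n\log^2T$, with measurements restricted to rank-one projectors. Theorem~\ref{thm:single} needs only one copy. A translation-invariant gapped ground state on $n$ sites can be read out to accuracy $\widetilde\bigO(n^{-1/2})$ by separate local measurements that together inject only $\polylog n$ energy.

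\textbf{Protocol overview.}
We search for an operator $A$ and a number $\mu$ with
\begin{equation}\label{eq:splitting}
 O-\mu\Id=A+A^\dagger
\end{equation}
such that $A$ nearly annihilates $\psi$. Once such an $A$ is known, a symmetric pair of measurements gives an exact linear observation of $\langle O\rangle-\mu$ with very few clicks. If the Hamiltonian were known, the part of $O$ that lowers the energy would serve as $A$.

The learner instead builds $A$ from a guessed Hamiltonian. Our main observation is that every guess either works or can be refuted with few clicks. If it does not work, one member of an explicit sequence of filtered operators violates a linear inequality that the true couplings satisfy because of the gap. The violation may be tiny, but it is comparable to the click probability of the measurements that detect it. The number of clicks needed to detect it is therefore polylogarithmic at every scale. Each refutation shrinks an ellipsoid of candidate couplings, which can happen only polylogarithmically many times. The ellipsoid may remain long in some directions, so the Hamiltonian need not be identified.

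\textbf{Relation to earlier work.}
A gapped ground state can be measured almost without damage when its Hamiltonian is available, as a description or as controlled time evolution. This was shown by Farhi et al.~\cite{Farhi}, made quasi-local by Chen and King~\cite{CK}, and studied for many observables by Wada and Yoshioka~\cite{WY}. Our learner has only copies of the state. Gentle estimation without a Hamiltonian is possible with collective measurements~\cite{AR}, which we exclude. Single-copy measurements that are gentle on all states of a model are studied in~\cite{BJS}; ours become gentle by adapting to the state at hand. The methods of~\cite{QR,BAL} learn a Hamiltonian from an eigenstate, but they measure destructively and need a well-conditioned correlation matrix.

Several ingredients are borrowed. Symmetric pairs of measurements come from~\cite{LTT,LT}, and estimation by repeatedly nulling a signal is familiar in optics~\cite{Minflux}. Annihilators obtained by frequency filtering appear in~\cite{HK,DCL,CK}. For thermal states, equilibrium inequalities that are linear in the couplings are used for learning in~\cite{AFFS}, and dynamics generated by a guessed Hamiltonian is used as a test in~\cite{Berg}. We also use a stopping rule of the kind in~\cite{DKLR} and the shallow-cut ellipsoid method~\cite{GLS}. The new step is the refutation argument of Lemmas~\ref{lem:separation} and~\ref{lem:cut}.

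\textbf{Organization.}
Section~\ref{sec:pre} sets up the model. Section~\ref{sec:variance} shows how to estimate variances with few clicks. Section~\ref{sec:filter} constructs the filtered operators and proves the separation inequality. Section~\ref{sec:algorithm} gives the algorithm and proves the three upper bounds. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:discussion} lists open problems.

\section{Many-Body Generalization: Preliminaries}\label{sec:pre}

\subsection{Notation and conventions}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $e_j$ for the standard basis vectors. Scalars are identified with multiples of $\Id$. For the unknown unit vector $\psi$ and operators $X,Y$, not necessarily Hermitian, set $\langle X\rangle=\langle\psi|X|\psi\rangle$ and
\begin{equation}
 \xi(X)=(X-\langle X\rangle)\psi,\qquad s(X)=\|\xi(X)\|,\qquad
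 \Cov(X,Y)=\re\langle\xi(X)|\xi(Y)\rangle .
\end{equation}
The map $\xi$ is linear, $s(X)\le\|X\|$, and for $z\in\mathbb C$,
\begin{equation}\label{eq:pyth}
 \|(X-z)\psi\|^2=s(X)^2+|\langle X\rangle-z|^2 .
\end{equation}
A \emph{splitting} of an observable $O$ is an operator $A$ that satisfies~\eqref{eq:splitting} for a known $\mu\in[-1,1]$.

\subsection{Problem setting and objective}

The Hamiltonian acts on a finite-dimensional space and has the form
\begin{equation}
 H=\sum_{j=1}^m\theta_jh_j .
\end{equation}
The Hermitian operators $h_j$ are known and have norm at most one. The couplings $\theta_j\in[-1,1]$ are unknown. The state $\psi$ is the unique ground state of $H$, with energy $E_0$, and the spectral gap is at least a known number $\Delta\in(0,1]$. We put $G=H-E_0$. The target observable $O$ is known, with $\|O\|\le1$. We treat two settings together.

\begin{itemize}
\item In the \emph{general setting} nothing more is assumed.
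\item In the \emph{lattice setting} there are $n$ sites of dimension $d$, forming a subset of $\mathbb Z^D$ or a $D$-dimensional torus, with the $\ell_\infty$ distance. Each $h_j$ has support of diameter at most $r$, each site lies in at most $g$ supports, and $O$ is supported within distance $r$ of a site $x_0$. Implicit constants may depend on $D,d,r,g$, unless we call them absolute.
\end{itemize}
For qubits the $h_j$ can be all Pauli strings of diameter at most $r$, so knowing them amounts to knowing the geometry.

In each round the learner receives a fresh copy of $\psi$ and applies a \emph{probe}. This is a projective measurement $\{\Pi,\Id-\Pi\}$ on a region $\patch$ together with fresh ancillas in the state $|0\rangle$. The outcome $\Pi$ is a click. The copy is then released, the ancillas are discarded, and only classical data are kept. If the click probability is $q$, the average post-measurement state has fidelity $q^2+(1-q)^2$ with $\psi\otimes|0\rangle$. The average state $\sigma$ of the released copy therefore satisfies
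\begin{equation}\label{eq:disturbance}
 1-\langle\psi|\sigma|\psi\rangle\le2q .
\end{equation}
The expected regret~\eqref{eq:regret} equals the expected number of clicks. The model of~\cite{LT} is the case where there are no ancillas and $\Id-\Pi$ has rank one. With general projectors a learner can avoid regret by measuring nothing, so the objective is to have small regret and an accurate estimate together.

All our probes have the following form. Given $Z$ on $\patch$ and $b\ge\|Z\|$, choose a unitary $U$ with $\langle0|U|0\rangle=Z/b$, called a block encoding, and take $\Pi=U^\dagger(\Id\otimes|0\rangle\langle0|)U$. We call this the probe $Z/b$. It clicks with probability $\|Z\psi\|^2/b^2$.

\subsection{The measured region and the parameters}

Fix an accuracy $\epsilon\in(0,1]$ and a failure probability $\delta\in(0,1/2]$. For a large constant $C_0$, let
\begin{equation}
 p=\Big\lceil C_0\log\frac{2}{\Delta\epsilon\delta}\Big\rceil\ \ \text{(lattice)},\qquad
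 p=\Big\lceil C_0\log\frac{2m}{\Delta\epsilon\delta}\Big\rceil\ \ \text{(general)},\qquad
 \tau=\frac{24p}{\Delta}.
\end{equation}

In the lattice setting we use the Lieb--Robinson bound~\cite{HK,NS}. There are constants $C_{\rm LR},v_{\rm LR}\ge1$ such that, for every combination $H'$ of the $h_j$ with coefficients in $[-1,1]$,
\begin{equation}\label{eq:LR}
 \big\|[e^{itH'}Oe^{-itH'},h_j]\big\|\le C_{\rm LR}\,e^{v_{\rm LR}|t|-\operatorname{dist}(O,h_j)} ,
\end{equation}
where the distance is between supports. Let $\patch$ be the ball around $x_0$ of radius
\begin{equation}
 R=\lceil 8v_{\rm LR}\tau+p+2r+\log C_{\rm LR}\rceil=\bigO(p/\Delta),
\end{equation}
and put $\Gamma=2g\big(|\patch|+p(2r+1)^D\big)$. In the general setting let $\patch$ be the whole system and $\Gamma=2m+1$.

Relabel the terms so that $h_1,\dots,h_k$ are those supported in $\patch$. For $v\in\mathbb R^k$ write $H_v=\sum_{j\le k}v_jh_j$, and let $\theta=(\theta_1,\dots,\theta_k)$. The remaining parameters are
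\begin{equation}\label{eq:parameters}
 \Lambda=2k+1,\qquad w=\frac\Delta6,\qquad B=2\Lambda\tau,\qquad
 M=\Big\lceil\frac{2\Lambda p}{w}\Big\rceil,\qquad \kappa=\frac{\Delta}{10^5k^{3/2}\Gamma}.
\end{equation}
Note that $3\le\Lambda\le\Gamma$. Both $\Gamma$ and $B$ are polynomially bounded in $p/\Delta$, and in $m$ in the general setting. By increasing $C_0$ we can thus make $e^{-p}$ smaller than any fixed power of $\Delta\epsilon\delta/(\Gamma B)$. In particular we may assume
\begin{equation}\label{eq:plarge}
 p\ge4,\qquad 12\,\Gamma Be^{-p}\le\Delta\epsilon .
\end{equation}

\subsection{Consequences of the gap and of locality}

The first inequality below is the usual variational form of the gap. The other two statements express the known fact that a local operation transfers a limited amount of energy~\cite{AKL}.

\begin{lemma}\label{lem:gap}
For every operator $X$ on $\patch$,
\begin{align}
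 \Cov(X,[H,X])&\ge\Delta\,s(X)^2,\label{eq:gap}\\
 s([H,X])&\le e\Gamma\big(s(X)+e^{-p}\|X\|\big).\label{eq:band}
\end{align}
A probe on $\patch$ with click probability $q$ raises the expected energy by at most $e\Gamma(2q+e^{-2p})$.
\end{lemma}

\begin{proof}
Since $G\psi=0$, we have $\xi([H,X])=G\xi(X)$. As $\xi(X)\perp\psi$, this gives~\eqref{eq:gap}.

Let $V$ act on $\patch$, possibly with an additional output register. We claim that
\begin{equation}\label{eq:moment}
 \|G^pV\psi\|\le\Gamma^p\|V\| .
\end{equation}
In the general setting this follows from $\|G\|\le2m$. In the lattice setting write $G^pV\psi=\ad_H^p(V)\psi$, where $\ad_H=[H,\cdot\,]$, and expand $H$ into its terms. A nonzero nested commutator of depth less than $p$ is supported on at most $|\patch|+p(2r+1)^D$ sites, so it fails to commute with at most $\Gamma/2$ terms. Each commutator multiplies the norm by at most two. This proves~\eqref{eq:moment}.

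Splitting the spectrum of $G$ at $e\Gamma$ gives
$\|G\xi(X)\|\le e\Gamma\|\xi(X)\|+(e\Gamma)^{1-p}\|G^pX\psi\|$, and~\eqref{eq:band} follows. For the last claim use
\[
 G\preceq e\Gamma(\Id-|\psi\rangle\langle\psi|)+(e\Gamma)^{1-2p}G^{2p}.
\]
Evaluate this in the released state. Bound the first term by~\eqref{eq:disturbance}, and the second by~\eqref{eq:moment} with $V$ a Stinespring isometry of the probe.
\end{proof}

\section{Variance Estimation from Symmetric Probes}\label{sec:variance}

This section shows that $s(X)$ can be estimated to small relative error, down to a floor $\eta$, with a number of clicks that depends only logarithmically on $\eta$. The Hamiltonian plays no role here. All bounds on clicks and copies hold for every sequence of outcomes.

\begin{lemma}\label{lem:rate}
Let $\|Z\|\le b$, $0<\eta_0\le b/2$ and $\kappa_0,\delta_0\in(0,1/2]$. With at most $N_0=\bigO(\kappa_0^{-2}\log(1/\delta_0))$ clicks and $\bigO(N_0b^2/\eta_0^2)$ copies, one can compute $\widehat N\in[0,b^2]$ such that, with probability at least $1-\delta_0$,
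\[
 \big|\widehat N-\|Z\psi\|^2\big|\le\kappa_0\big(\|Z\psi\|^2+\eta_0^2\big).
\]
\end{lemma}

\begin{proof}
Put $q=\|Z\psi\|^2/b^2$ and $\gamma=\eta_0^2/b^2\le1/4$. In each round apply the probe $Z/b$ and toss an independent coin with probability $\gamma$ of heads. Call the round a hit if there is a click or a head. Hits have probability $q'=\gamma+(1-\gamma)q$. Let $t$ be the time of the $N_0$th hit.

Apply the Chernoff bounds to the number of hits in the first $\lfloor N_0/((1\pm\kappa_0/2)q')\rfloor$ rounds. They give $|N_0/t-q'|\le\kappa_0q'/2$ with probability at least $1-\delta_0$. On this event $t\le2N_0/\gamma$, so we may stop at that time in any case. Also on this event, $\hat q=(N_0/t-\gamma)/(1-\gamma)$ satisfies $|\hat q-q|\le\kappa_0(q+\gamma)$. Output $b^2\hat q$, truncated to $[0,b^2]$, or zero if the time limit was reached first.
\end{proof}

\begin{lemma}\label{lem:variance}
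Let $\|X\|\le b$ and $0<\eta\le1\le b$, and put $J=\lceil\log_2(4b/(\kappa^2\eta))\rceil$. With at most $N_1=\bigO(\kappa^{-2}J\log(J/\delta_0))$ clicks and $\bigO(N_1b^2/(\kappa\eta)^2)$ copies, one can compute $z\in\mathbb C$ with $|z|\le b$ and $\hat s\ge0$ such that, with probability at least $1-\delta_0$,
\begin{equation}\label{eq:accurate}
 |z-\langle X\rangle|\le\kappa\big(s(X)+\eta\big),\qquad |\hat s-s(X)|\le\kappa\big(s(X)+\eta\big).
\end{equation}
\end{lemma}

\begin{proof}
Write $s=s(X)$, $\kappa_0=\kappa/4$, $\eta_0=\kappa\eta$, $V_0=s^2+\eta_0^2$ and $N(z)=\|(X-z)\psi\|^2$. We call Lemma~\ref{lem:rate} a total of $5J+1$ times, each with failure probability $\delta_0/(5J+1)$, and assume that all calls succeed.

Start from $z=0$ and repeat the following step $J$ times. Estimate $N(z)$ with norm bound $2b$, and set $\varrho^2=\widehat N(z)+\eta_0^2$. Then $\varrho^2$ is within a factor $1\pm\kappa_0$ of $N(z)+\eta_0^2$. By~\eqref{eq:pyth}, for $u\in\{1,i\}$,
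\begin{align*}
 N(z-\varrho u)-N(z+\varrho u)&=4\varrho\re\big(\bar u(\langle X\rangle-z)\big),\\
 N(z-\varrho u)+N(z+\varrho u)&=2N(z)+2\varrho^2 .
\end{align*}
Estimate the four values $N(z\pm\varrho u)$ with norm bound $5b$. By the second identity, each difference has error at most $2\kappa_0(N(z)+\varrho^2+\eta_0^2)\le5\kappa_0\varrho^2$. The first identity then determines the real and imaginary parts of $\langle X\rangle$, each to within $5\kappa_0\varrho/4$. Let $z'$ be this estimate, projected onto the disc of radius $b$. We obtain
\[
 |z'-\langle X\rangle|^2\le\tfrac{25}{8}\kappa_0^2\varrho^2\le4\kappa_0^2\big(V_0+|z-\langle X\rangle|^2\big).
\]
Since $4\kappa_0^2\le1/4$, after $J$ steps
\[
 |z-\langle X\rangle|^2\le\tfrac{16}3\kappa_0^2V_0+4^{-J}b^2\le7\kappa_0^2V_0 .
\]
This gives the first bound in~\eqref{eq:accurate}. Finally set $\hat s^2=\widehat N(z)$. Then $|\hat s^2-s^2|\le(\kappa_0+7\kappa_0^2(1+\kappa_0))V_0\le\kappa s^2+\kappa^3\eta^2$, and taking square roots gives the second bound.
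\end{proof}

We call an estimate that satisfies~\eqref{eq:accurate} \emph{accurate}. A further symmetric pair gives covariances.

\begin{lemma}\label{lem:cov}
Let $\|X\|,\|Y\|\le b$, and let $\alpha=\hat s(X)+\eta$ and $\beta=\hat s(Y)+\eta$ come from accurate estimates. The operators $Z_\pm=\frac\eta2(X/\alpha\pm Y/\beta)$ have norm at most $b$. If their estimates are accurate, then
\[
 \widehat{\Cov}(X,Y):=\frac{\alpha\beta}{\eta^2}\big(\hat s(Z_+)^2-\hat s(Z_-)^2\big)
\]
differs from $\Cov(X,Y)$ by at most $30\kappa\alpha\beta$.
\end{lemma}

\begin{proof}
The norm bound holds because $\alpha,\beta\ge\eta$. With $s$ in place of $\hat s$, the formula is the polarization identity. Since $s(X)\le2\alpha$ and $s(Y)\le2\beta$, we have $s(Z_\pm)\le2\eta$. Hence $|\hat s(Z_\pm)-s(Z_\pm)|\le3\kappa\eta$, and the squares differ by at most $15\kappa\eta^2$.
\end{proof}

\section{Filtered Operators and the Separation Inequality}\label{sec:filter}

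\subsection{A sequence of filters}

Let $f$ be the indicator function of $[-2k-w,0]$ convolved $p$ times with the uniform probability density on $[-w/p,w/p]$. It is supported in $[-2k-2w,w]\subset(-\Lambda,\Lambda)$, and
\begin{equation}\label{eq:partition}
 f(\nu)+f(-\nu)=1\qquad\text{for }|\nu|\le2k .
\end{equation}
For a guess $c\in[-1,1]^k$ and $l=0,\dots,M$, define
\begin{equation}
 F_l(\nu)=f(\nu)\Big(\frac{\Lambda+\nu}{\Lambda+w}\Big)^l,\qquad a_l(c)=F_l(\ad_{H_c})(O).
\end{equation}
In an eigenbasis of $H_c$, this multiplies the matrix element $\langle E|O|E'\rangle$ by $F_l(E-E')$. The operators $a_l(c)$ are supported in $\patch$ and are known to the learner. We also define a small set of couplings around the true ones,
\begin{equation}
 \mathcal T=\{v\in[-1,1]^k:\|v-\theta\|_\infty\le e^{-p}\}.
\end{equation}
Its volume is at least $e^{-pk}$. We do not assume that its elements give gapped Hamiltonians.

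\begin{lemma}\label{lem:filter}
For every $c\in[-1,1]^k$, the operators $a_l=a_l(c)$ satisfy
\begin{equation}\label{eq:ladder}
 a_0+a_0^\dagger=O,\qquad (\Lambda+w)\,a_{l+1}=\Lambda a_l+[H_c,a_l]\quad(l<M).
\end{equation}
Moreover $\|a_l\|\le B$, and $\|[H_v-H,a_l]\|\le\Delta\epsilon/4$ for all $v\in\mathcal T$.
\end{lemma}

\begin{proof}
Energy differences of $H_c$ lie in $[-2k,2k]$, so the first identity follows from~\eqref{eq:partition}. The second follows from $(\Lambda+w)F_{l+1}(\nu)=(\Lambda+\nu)F_l(\nu)$.

Differentiating one uniform factor of $f$ turns it into a difference quotient. Hence $\|f^{(j)}\|_\infty\le(p/w)^j$ for $j\le p$, the last derivative being a weak one. On the support of $f$, the $j$th derivative of the second factor of $F_l$ is at most $(M/\Lambda)^j$. Since $p/w+M/\Lambda\le\tau$, the Leibniz rule gives $\|F_l^{(j)}\|_\infty\le\tau^j$ for $j\le p$.

Expand $F_l$ in a Fourier series on $[-\Lambda,\Lambda]$ and integrate by parts $p$ times. This gives
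\begin{equation}\label{eq:fourier}
 a_l=\sum_{t\in(\pi/\Lambda)\mathbb Z}\widehat F_l(t)\,e^{itH_c}Oe^{-itH_c},\qquad
 |\widehat F_l(t)|\le\min\{1,(\tau/|t|)^p\}.
\end{equation}
We have $\sum_t\min\{1,(\tau/t)^2\}\le1+4\Lambda\tau/\pi\le B$, and $8^{-(p-2)}\le e^{-p}$ for $p\ge4$. Therefore
\begin{equation}\label{eq:tails}
 \sum_t|\widehat F_l(t)|\le B,\qquad \sum_{|t|>8\tau}|\widehat F_l(t)|\le Be^{-p}.
\end{equation}
In particular $\|a_l\|\le B$.

For $v\in\mathcal T$ we have $\|[H_v-H_\theta,a_l]\|\le2kBe^{-p}\le\Gamma Be^{-p}$. In the general setting $H=H_\theta$. In the lattice setting at most $\Gamma/2$ terms of $H-H_\theta$ meet $\patch$, and each is at distance at least $R-2r$ from $O$. By~\eqref{eq:LR}, \eqref{eq:tails} and the choice of $R$, the commutator of each with $a_l$ has norm at most $3Be^{-p}$. The total is at most $3\Gamma Be^{-p}$, and~\eqref{eq:plarge} finishes the proof.
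\end{proof}

\subsection{Refuting a bad guess}

If $s(a_0)$ is small, subtracting a constant from $a_0$ gives a splitting that nearly annihilates $\psi$. Otherwise we obtain an inequality that separates $c$ from $\mathcal T$. The reason is that, if $H_c$ obeyed~\eqref{eq:gap}, the recursion~\eqref{eq:ladder} would make $s(a_l)$ grow geometrically, which is impossible since $\|a_l\|\le B$. This argument does not require $\psi$ to be close to an eigenvector of $H_c$.

\begin{lemma}\label{lem:separation}
Let $\eta\in[\epsilon,1]$ and $c\in[-1,1]^k$. Let $\hat s_0,\dots,\hat s_M$ be accurate estimates for $a_0(c),\dots,a_M(c)$, and suppose that $\hat s_0>2\eta$. Then some $l<M$ satisfies
\begin{equation}\label{eq:rung}
 \hat s_{l+1}\le\lambda\hat s_l,\qquad\lambda:=\frac{\Lambda+2w}{\Lambda+w}.
\end{equation}
For the first such $l$, put $a=a_l(c)$ and $s=s(a)$. Then $s\ge\eta$, and every $v\in\mathcal T$ satisfies
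\begin{equation}\label{eq:separation}
 \Cov\big(a,[H_{v-c},a]\big)\ge\frac\Delta4s^2,\qquad s\big([H_{v-c},a]\big)\le9\Gamma s .
\end{equation}
\end{lemma}

\begin{proof}
Since $\log\lambda\ge w/(2\Lambda)$, we have $\lambda^M\ge e^p$. If no index satisfied~\eqref{eq:rung}, then $\hat s_M>2\eta e^p\ge2B$ by~\eqref{eq:plarge}. This contradicts $\hat s_M\le B+\kappa(B+\eta)$.

At the first such index $\hat s_l\ge\hat s_0>2\eta$. Accuracy gives $s\ge\eta$, and hence $\hat s_l\le(1+2\kappa)s$. Using accuracy again,
\[
 s(a_{l+1})\le\frac{\lambda\hat s_l+\kappa\eta}{1-\kappa}\le\lambda\frac{1+3\kappa}{1-\kappa}\,s\le\lambda(1+5\kappa)s .
\]
Multiply by $\Lambda+w$ and use~\eqref{eq:ladder} and $5\kappa(\Lambda+2w)\le w$. We get
\[
 \big\|\Lambda\xi(a)+\xi([H_c,a])\big\|\le(\Lambda+\Delta/2)\,s .
\]
Taking the inner product with $\xi(a)$, and separately using the triangle inequality, we find
\begin{equation}\label{eq:guess}
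 \Cov(a,[H_c,a])\le\frac\Delta2s^2,\qquad s([H_c,a])\le3\Gamma s .
\end{equation}
Now let $v\in\mathcal T$. Lemma~\ref{lem:filter} gives $\|[H_v-H,a]\|\le\Delta s/4$, and $e^{-p}\|a\|\le s$ by~\eqref{eq:plarge}. Lemma~\ref{lem:gap} then yields
\begin{equation}\label{eq:truth}
 \Cov(a,[H_v,a])\ge\frac{3\Delta}4s^2,\qquad s([H_v,a])\le\Big(2e\Gamma+\frac14\Big)s\le6\Gamma s .
\end{equation}
Combining~\eqref{eq:guess} and~\eqref{eq:truth} proves~\eqref{eq:separation}.
\end{proof}

Both bounds in~\eqref{eq:separation} are relative to $s$. Estimates with small relative error are therefore enough to exploit them, however small $s$ is.

\section{Ground-State Algorithm}\label{sec:algorithm}

The algorithm maintains an ellipsoid $\mathcal E=\{c+Sx:\|x\|\le1\}\subset\mathbb R^k$ with $S$ invertible. To \emph{cut with} a nonzero $y\in\mathbb R^k$ means to set $u=y/\|y\|$ and replace $\mathcal E$ by
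\begin{equation}\label{eq:update}
 \mathcal E'=\Big\{c+Sx:\ \|x\|^2+\frac1{2k}(u\cdot x-1)\Big(u\cdot x+\frac1{4k}\Big)\le1\Big\}.
\end{equation}
Let $I=23k^2p$. Every estimate below is made with Lemma~\ref{lem:variance}, using norm bound $b=16k^2B$ and failure probability $\delta_0=\delta/(I(M+3k+1))$.

\medskip
\noindent\textbf{Algorithm 1} (search for a splitting). The input is a floor $\eta\in[\epsilon,1]$. Start with $c=0$ and $S=\sqrt k\,\Id$, and run at most $I$ epochs of the following form.
\begin{enumerate}
\item If $|c_j|>1$ for some $j$, cut with $y=-\operatorname{sgn}(c_j)S^{\mathsf T}e_j$. Otherwise, if $\|S^{\mathsf T}e_j\|>8k$ for some $j$, cut with $y=S^{\mathsf T}e_j$. If a cut was made, go to the next epoch.
\item Obtain estimates $(z_l,\hat s_l)$ for $a_l(c)$, $l=0,\dots,M$. If $\hat s_0\le2\eta$, truncate $\re z_0$ to $[-1/2,1/2]$ and return $A=a_0(c)-z_0$.
\item Let $l$ be the first index satisfying~\eqref{eq:rung}. Put $a=a_l(c)$, $\alpha=\hat s_l+\eta$ and $Y_j=[H_{Se_j},a]$ for $j\le k$. Obtain $\beta_j=\hat s(Y_j)+\eta$, and let $\beta=\beta_i$ be the largest of these numbers.
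\item Put $X=a$ if $\beta\le100k\Gamma\alpha$, and $X=Y_i$ otherwise. Compute $y_j=\widehat{\Cov}(X,Y_j)$ for $j\le k$ as in Lemma~\ref{lem:cov}, and cut with $y$.
\end{enumerate}
If there is no index in step 3, if $y=0$, or if the epochs run out, return $A=O/2$.
\medskip

Whenever step 2 is reached, $c\in[-1,1]^k$ and all entries of $S$ are at most $8k$ in absolute value. Hence $\|Y_j\|\le16k^2B$, so the norm bound is valid. By~\eqref{eq:ladder}, the output is always a splitting of $O$.

\subsection{Validity of the cuts}

We first record the standard volume estimate for a shallow cut~\cite{GLS}.

\begin{lemma}\label{lem:volume}
The set $\mathcal E'$ is an ellipsoid. It contains every point $c+Sx$ with $\|x\|\le1$ and $y\cdot x\ge-\|y\|/(4k)$, and $\operatorname{vol}\mathcal E'\le e^{-1/(11k)}\operatorname{vol}\mathcal E$.
\end{lemma}

\begin{proof}
For such $x$ the second summand in~\eqref{eq:update} is not positive. After completing the square, the condition in~\eqref{eq:update} reads $(1+\frac1{2k})(u\cdot x-x_*)^2+\|x_\perp\|^2\le\varrho$. Here $x_\perp$ is the component orthogonal to $u$, $x_*$ is a constant, and $\varrho\le1+3/(16k^2)$. Twice the logarithm of the volume ratio is therefore
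\[
 k\log\varrho-\log\Big(1+\frac1{2k}\Big)\le\frac3{16k}-\frac3{8k}\le-\frac2{11k}.\qedhere
\]
\end{proof}

The two cases of step 4 use the two halves of~\eqref{eq:separation}. If all the $Y_j$ fluctuate moderately, the linear inequality can be measured well enough to cut with it. If one of them fluctuates strongly, the second inequality confines $\mathcal T$ to a thin slab.

\begin{lemma}\label{lem:cut}
Suppose that $\mathcal T\subset\mathcal E$ at the start of an epoch and that all estimates in the epoch are accurate. Then either the algorithm returns in step 2, or it makes a cut and $\mathcal T\subset\mathcal E'$.
\end{lemma}

\begin{proof}
Let $v=c+Sx\in\mathcal T$, with $\|x\|\le1$. We show that $y\ne0$ and $y\cdot x\ge-\|y\|/(4k)$. In step 1 we have $S^{\mathsf T}e_j\cdot x=v_j-c_j$. Thus $y\cdot x>0$ for the first kind of cut, and $|y\cdot x|\le2<\|y\|/(4k)$ for the second.

Suppose now that step 3 is reached. Lemma~\ref{lem:separation} applies, and $0.9s\le\alpha\le2.2s$ since $s\ge\eta$. Let $y^*_j=\Cov(X,Y_j)$ be the exact covariances. As $\sum_jx_jY_j=[H_{v-c},a]$, we have $y^*\cdot x=\Cov(X,[H_{v-c},a])$.

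If $\beta\le100k\Gamma\alpha$, then $y^*\cdot x\ge\Delta s^2/4$ by~\eqref{eq:separation}. Lemma~\ref{lem:cov} and the value of $\kappa$ give
\[
 \|y-y^*\|\le30\kappa\sqrt k\,\alpha\beta\le3000\kappa k^{3/2}\Gamma\alpha^2\le0.15\,\Delta s^2 .
\]
Hence $y\cdot x>0$.

If $\beta>100k\Gamma\alpha$, then $\eta\le\alpha<\beta/300$, so accuracy gives $0.99\beta\le s(Y_i)\le1.01\beta$. Now $\|y-y^*\|\le30\kappa\sqrt k\,\beta^2\le0.01\beta^2/k$. Since $y_i^*=s(Y_i)^2$, it follows that $\|y\|\ge0.9\beta^2$. By Cauchy--Schwarz and~\eqref{eq:separation},
\[
 |y^*\cdot x|\le1.01\beta\cdot9\Gamma s\le10.1\,\Gamma\alpha\beta\le0.101\beta^2/k .
\]
Therefore $|y\cdot x|\le0.12\beta^2/k\le\|y\|/(4k)$.
\end{proof}

\subsection{Termination of the epochs}

\begin{proposition}\label{prop:core}
There is a known number $K\ge1$, bounded by an absolute polynomial in $\Gamma$, $p$ and $1/\Delta$, with the following property. For every $\eta\in[\epsilon,1]$, Algorithm 1 uses at most $K$ clicks and $K/\eta^2$ copies. With probability at least $1-\delta$, the splitting it returns satisfies $\|A\psi\|\le3\eta$.
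\end{proposition}

\begin{proof}
There are at most $I(M+3k+1)$ calls to Lemma~\ref{lem:variance}. Since $k\le\Gamma$ and $\log(1/(\eta\delta))\le p$, the resource bounds follow from that lemma. Each call uses fresh copies, so by a union bound all estimates are accurate with probability at least $1-\delta$. Assume that they are.

The initial ellipsoid contains $[-1,1]^k$, and has volume at most $(2\sqrt k)^k\le e^{pk}$ by~\eqref{eq:plarge}. By Lemma~\ref{lem:cut} and induction, every later ellipsoid contains $\mathcal T$. After $I$ cuts, Lemma~\ref{lem:volume} would bound the volume by $e^{pk-23pk/11}<e^{-pk}\le\operatorname{vol}\mathcal T$. So the algorithm returns in step 2 of some epoch.

At that point accuracy gives $s(a_0)\le2.1\eta$ and $|z_0-\langle a_0\rangle|\le0.1\eta$. The truncation does not increase the second quantity, because $\re\langle a_0\rangle=\langle O\rangle/2\in[-1/2,1/2]$. Now apply~\eqref{eq:pyth}.
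\end{proof}

\subsection{Regret analysis}

A splitting satisfies $|\langle O\rangle-\mu|\le2\|A\psi\|$, so Proposition~\ref{prop:core} already estimates $\langle O\rangle$. One more stage makes the number of copies optimal. Circuit sizes count elementary gates and calls to block encodings of $O$ and of the $h_j$. The statements on circuit size and running time are proved in Section~\ref{sec:implementation}.

\begin{theorem}\label{thm:main}
Let $\psi$ be the unique ground state of $H$, with gap at least $\Delta$. There is an adaptive protocol that uses $T\le C\epsilon^{-2}\log(1/\delta)$ copies, with $C$ an absolute constant, and estimates $\langle O\rangle$ to within $\epsilon$ with probability at least $1-\delta$. Its expected regret, the expected sum of the infidelities of the released copies, the expected total energy injected, and the circuit size of each probe are all at most
\begin{equation}
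 \bigO\bigg(\Big(\frac1\Delta\log\frac2{\Delta\epsilon\delta}\Big)^{C'D}\bigg)\ \ \text{(lattice)},\qquad
 \poly\Big(m,\frac1\Delta,\log\frac2{\epsilon\delta}\Big)\ \ \text{(general)},
\end{equation}
where $C'$ is absolute. In the lattice setting all probes act within distance $\bigO\big(\Delta^{-1}\log\frac2{\Delta\epsilon\delta}\big)$ of $O$.
\end{theorem}

\begin{proof}
Put $\eta=\min\{1,\epsilon\sqrt K\}$. If $\eta<1$, run Algorithm 1, which uses at most $K$ clicks and $\epsilon^{-2}$ copies. If $\eta=1$, take $A=O/2$. In both cases $\|A\psi\|\le3\eta$ with probability at least $1-\delta$, and we condition on this.

The norm of $A$ may be of order $B$, so we first replace it by a splitting of constant norm. Let $O'=O-\mu$, $P=(\Id+A^\dagger A)^{-1}$, $Q=\Id-P$, and
\begin{equation}\label{eq:bounded}
 A'=PAP+PO'Q+\tfrac12QO'Q .
\end{equation}
Then $A'+A'^\dagger=(P+Q)O'(P+Q)=O'$. The spectral theorem for $A^\dagger A$ gives $\|AP\|\le1/2$, $\|AP\psi\|\le\|A\psi\|$ and $\|Q\psi\|\le\|A\psi\|/2$. Since $\|O'\|\le2$, we obtain $\|A'\|\le3.5$ and $\|A'\psi\|\le7.5\eta$.

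Fix an absolute constant $b_0\ge13$. Apply the probes $(A'\pm\eta)/b_0$ to two fresh copies. Let $X_\pm\in\{0,1\}$ indicate the clicks and let $q_\pm$ be their probabilities. Then
\[
 q_+-q_-=\frac{2\eta}{b_0^2}\big(\langle O\rangle-\mu\big),\qquad q_++q_-\le\frac{2(8.5\eta)^2}{b_0^2}\le\eta^2 .
\]
The variable $W=b_0^2(X_+-X_-)/(2\eta)$ thus has mean $\langle O\rangle-\mu$, variance at most $b_0^4/4$, and absolute value at most $b_0^2/(2\epsilon)$. Take $T_1=\lceil C_1\epsilon^{-2}\log(1/\delta)\rceil$ independent pairs, with $C_1$ a large absolute constant. By Bernstein's inequality, $\mu$ plus the average of $W$ is within $\epsilon$ of $\langle O\rangle$ with probability at least $1-\delta$.

We abort this stage if it produces more than $6\eta^2T_1$ clicks. By the Chernoff bound this has probability at most $2^{-6\eta^2T_1}\le\delta$. Since $\eta^2\le K\epsilon^2$, the whole protocol produces $\bigO(K\log(1/\delta))$ clicks for every sequence of outcomes. This bounds the expected regret. The infidelity and energy bounds follow from~\eqref{eq:disturbance} and Lemma~\ref{lem:gap}, as $Te^{-2p}=\bigO(1)$. Finally, divide $\delta$ by a constant and substitute the values of $p$ and $\Gamma$.
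\end{proof}

For small $\epsilon$ and $\delta$ the number of copies is optimal up to a constant factor, already for one qubit and with no limit on disturbance. Indeed, distinguishing two pure states at an angle of order $\epsilon$ with error probability $\delta$ takes $\Omega(\epsilon^{-2}\log(1/\delta))$ copies.

Uniqueness of the ground state was used only to obtain~\eqref{eq:gap}. That inequality also holds for a gapped degenerate ground space on which every operator supported in $\patch$ compresses to a scalar, since $\xi(X)$ is then orthogonal to the ground space. Theorem~\ref{thm:main} therefore also covers such code spaces.

\subsection{Online tomography of the whole state}

The expectation values $\langle h_j\rangle$ determine a unique ground state; see, e.g.,~\cite{SK}. Splittings of the $h_j$ give more. They define an explicit gapped Hamiltonian whose ground state has an infidelity quadratic in their errors.

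In the lattice setting we now allow several probes on disjoint regions of the same copy, and count all of them in the regret. The bound~\eqref{eq:disturbance} still holds with $q$ the sum of their click probabilities, because the fidelity is at least the squared probability of no click.

\begin{theorem}\label{thm:tomography}
Let $\psi$ be the unique ground state of $H$, with gap at least $\Delta$, and let $T\ge2$. There is a protocol with running time $\poly(m,1/\Delta,T)$ that holds, at each time $t\le T$, a classical description of a Hamiltonian $\widehat H_t$. A ground state $\hat\psi_t$ of $\widehat H_t$ and the regret satisfy
\begin{equation}
 \E[\Reg(T)]\le mK',\qquad \E\big[1-|\langle\psi|\hat\psi_t\rangle|^2\big]\le\frac{m^2K'}{t}.
\end{equation}
In the general setting $K'=\poly(m,1/\Delta,\log T)$. In the lattice setting $m=\bigO(n)$, $K'=\bigO\big((\Delta^{-1}\log(2nT/\Delta))^{C'D}\big)$ with $C'$ absolute, and the terms of $\widehat H_t$ have radius $\bigO(\Delta^{-1}\log(2nT/\Delta))$.
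\end{theorem}

\begin{proof}
Suppose that $A_j$ is a splitting of $h_j$ with $\|A_j\psi\|\le3\eta$ for each $j\le m$, where $\eta\le\Delta/(24m)$. Put
\[
 \widehat H=\sum_{j=1}^mA_j^\dagger A_j,\qquad \zeta=3\sqrt m\,\eta,\qquad\gamma=\frac{\Delta}{4\sqrt m}.
\]
Then $\|\widehat H^{1/2}\psi\|\le\zeta\le\gamma/2$. For a unit vector $\phi\perp\psi$, Cauchy--Schwarz gives
\[
 \Delta\le\langle\phi|H|\phi\rangle-\langle H\rangle
 =2\sum_j\theta_j\re\big(\langle\phi|A_j|\phi\rangle-\langle A_j\rangle\big)
 \le2\sqrt m\,\big(\|\widehat H^{1/2}\phi\|+\zeta\big).
\]
Hence $\|\widehat H^{1/2}\phi\|\ge\gamma$. By the min-max principle, $\widehat H$ has a unique ground state $\hat\psi$ and gap at least $3\gamma^2/4$. Write $\hat\psi=x\psi+x'\phi$ with $\phi\perp\psi$ a unit vector. Then $|x'|\gamma\le\|\widehat H^{1/2}\hat\psi\|+\zeta\le2\zeta$, that is,
\begin{equation}\label{eq:parent}
 1-|\langle\psi|\hat\psi\rangle|^2\le(24m\eta/\Delta)^2 .
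\end{equation}

Set $\epsilon=\Delta/(24m\sqrt T)$ and $\delta=1/(2mT)$, and let $K$ be a common bound in Proposition~\ref{prop:core} for the observables $h_j$. In stage $i=1,\dots,\lfloor\log_2T\rfloor$, run Algorithm 1 for each $h_j$ with $\eta=2^{-i/2}\Delta/(24m)$. The runs are divided into $\chi$ groups, executed one after another. In the general setting $\chi=m$. In the lattice setting a greedy colouring gives $\chi=\bigO(R^D)$ groups with disjoint regions within each group. The runs of a group share copies, which does not change the distribution of any one run.

Pad stage $i$ with unmeasured copies to length $2^iT_*$, where $T_*=\lceil576\chi m^2K/\Delta^2\rceil$, and stop at time $T$. There are at most $mK\log_2T$ clicks. Let $\widehat H_t$ come from the last stage $i$ completed by time $t$; if there is none, put $i=0$ and $\widehat H_t=0$. Then $t\le2^{i+2}T_*$. By~\eqref{eq:parent}, the expected infidelity is at most $2^{-i}+m\delta\le(4T_*+1)/t$.
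\end{proof}

The description of $\widehat H_t$ consists of one pair $(c,z_0)$ for each term, or a flag for the default splitting. We do not claim that a preparation circuit for $\hat\psi_t$ can be computed from it efficiently.

\subsection{Learning from a single copy}

\begin{theorem}\label{thm:single}
Fix $\Delta$. Consider the lattice setting on a torus with equal sides and $n$ sites, with $n$ large, and suppose that the unique gapped ground state $\psi$ is translation invariant. There is a protocol that applies adaptively chosen probes to disjoint balls of radius $\bigO(\log n)$ in one copy of $\psi$, keeping only classical data between probes. With probability at least $1-2/n$ it estimates $\langle O\rangle$ to within
\[
 \bigO\big(n^{-1/2}(\log n)^{(D^2+1)/2}\big),
\]
and the expected final energy is at most $E_0+(\log n)^{\bigO(D)}$.
\end{theorem}

\begin{proof}
We use Theorem~\ref{thm:main} with $\delta=1/n$ and an accuracy $\epsilon\ge1/n$ fixed below. For every such accuracy $R=\bigO(\log n)$. The ball $\patch^+$ of radius $R+r$ therefore has $\bigO(\log^Dn)$ sites. Choose translates $\patch_1^+,\dots,\patch_T^+$ at mutual distance at least $\ell=C_2\log^Dn$. There is room for $T=\Omega(n/\log^{D^2}n)$ of them.

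The exponential clustering theorem~\cite{HK,NS} gives constants $C_3,c_3>0$, depending on $\Delta$, such that
\[
 |\langle XY\rangle-\langle X\rangle\langle Y\rangle|\le C_3n^2\|X\|\|Y\|e^{-c_3\ell}
\]
whenever the supports of $X$ and $Y$ are at distance at least $\ell$. Here $n^2$ bounds the prefactor that depends on the sizes of the supports.

Let $\rho_t$ be the marginal of $\psi$ on $\patch^+_t$, and $\rho_{\le t}$ the marginal on the first $t$ balls. Expand a test operator of norm one in the $d^{2|\patch^+|}$ matrix units of the last ball. Each coefficient has norm at most one, so
\[
 \|\rho_{\le t}-\rho_{\le t-1}\otimes\rho_t\|_1\le d^{2|\patch^+|}C_3n^2e^{-c_3\ell}.
\]
For large $C_2$, summing over $t$ gives $\|\rho_{\le T}-\bigotimes_t\rho_t\|_1\le n^{-2}$.

Run the protocol of Theorem~\ref{thm:main} with $\epsilon=\sqrt{C\log n/T}$, translating its $t$th probe to the $t$th ball. By translation invariance, on the input $\bigotimes_t\rho_t$ its outcomes have exactly the distribution they have on fresh copies. On the true input the failure probability grows by at most $n^{-2}$.

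Only terms of $H$ that meet a probed region can change their expectation values. They are supported in the balls $\patch_t^+$ and have total norm at most $gn$. Replacing $\rho_{\le T}$ by the product state thus changes the expected energy increase by at most $2g/n$. In the product state, ball $t$ is in the state $\rho_t$ given the earlier outcomes, and the other probes do not change its average marginal. Its contribution is therefore the energy that probe $t$ injects into a fresh copy. Lemma~\ref{lem:gap} applies to every translate of $\patch$, and bounds the sum by $e\Gamma(2\E[\Reg(T)]+Te^{-2p})=(\log n)^{\bigO(D)}$.
\end{proof}

\subsection{Implementation of the probes}\label{sec:implementation}

We use three standard constructions~\cite{GSLW}. Block encodings can be multiplied, and can be combined linearly with normalization equal to the sum of the absolute weights. The unitary $e^{itH_c}$ can be implemented to error $e^{-p}$ at cost $\poly(k,|t|,p)$. A real polynomial of definite parity, bounded by one on $[-1,1]$, can be applied to the singular values of a block-encoded operator with a number of calls proportional to its degree.

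Truncate~\eqref{eq:fourier} to its $\bigO(B)$ terms with $|t|\le8\tau$. By~\eqref{eq:tails}, this gives a block encoding of $a_l/B$ with error $\bigO(e^{-p})$ and cost $\poly(\Gamma,p,1/\Delta)$. Every operator probed by Algorithm 1 is a linear combination of $\Id$, $a_l$, $h_ja_l$ and $a_lh_j$. The norm bounds we used are triangle-inequality bounds for these combinations, so they are attainable normalizations.

For~\eqref{eq:bounded}, start from a block encoding of $A/b$ with $b=2B$. The operators $P$ and $AP$ arise by applying $1/(1+b^2x^2)$ and $bx/(1+b^2x^2)$ to the singular values. Both functions are analytic and bounded by an absolute constant on the strip $|\operatorname{Im}x|\le1/(2b)$. They therefore have polynomial approximations of degree $\bigO(bp)$ with error $e^{-p}$ on $[-1,1]$. This encodes $A'\pm\eta$ with an absolute normalization, which we take as $b_0$.

Each click probability is thus reproduced to within $\poly(\Gamma,p,1/\Delta)\,e^{-p}$. For large $C_0$, these errors sum to at most $\delta$ over one run, so the failure probability grows by at most $\delta$. The bounds on clicks and copies are unaffected, since they hold for all outcomes. The classical work consists of counting clicks, computing Fourier coefficients of piecewise polynomials, and updating a $k\times k$ matrix. It takes $\poly(\Gamma,p,1/\Delta)$ arithmetic operations per probe. In particular, the learner never computes a ground state.

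\section{Necessity of Adaptivity and of a Logarithmic Radius}\label{sec:lower}

The lower bounds allow more general measurements than probes. A protocol may use any finite number of rounds, and apply in each an arbitrary quantum instrument with finitely many outcomes, keeping only classical data. Its disturbance is $\mathsf D(\psi)=\sum_t\E[1-\langle\psi|\sigma_t|\psi\rangle]$, where $\sigma_t$ is the released copy. In this section $X,Y,Z$ are the Pauli matrices.

\begin{theorem}\label{thm:lower}
Consider qubit chains with interactions on at most three consecutive sites. Suppose that a protocol estimates a given single-site Pauli observable to within $\epsilon\le1/10$, with probability at least $2/3$, on every unique ground state with gap at least $\Delta$.
\begin{enumerate}
\item[(a)] If the instruments do not depend on earlier outcomes, then $\mathsf D(\psi)\ge1/(576\epsilon^2)$ for some such state.
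\item[(b)] Let $\lambda\in(0,1)$, $\Delta\le(1-\lambda)^2/6$ and $6\epsilon\le\lambda^{R+1}$. Suppose that the chain has sites $0,\dots,R+1$, the observable is on site $0$, and the instruments act on sites $0,\dots,R$. Then $\mathsf D(\psi)\ge\lambda^{2R+2}/(162\epsilon^2)$ for some such state.
\end{enumerate}
\end{theorem}

\begin{proof}
In each part we exhibit two states whose expectation values differ by more than $2\epsilon$. The total variation distance between their outcome distributions must then be at least $1/3$. By a change of basis we may choose the Pauli observable freely.

(a) Let $\phi_\alpha=\cos\alpha|0\rangle+\sin\alpha|1\rangle$, and let $J$ embed this qubit into the chain with all other sites in $|0\rangle$. Each $J\phi_\alpha$ is a ground state of single-site fields with gap two, and $\langle X\rangle=\sin2\alpha$. We compare $\alpha=0$ with $\alpha=2\epsilon$.

Refine each instrument so that every outcome has one Kraus operator. This leaves the disturbance unchanged and can only add information. Composing a Kraus operator with $J$ gives $L=zJ+L'$, where $J^\dagger L'=x_1X+x_2Y+x_3Z$. Its contribution to the disturbance is
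\[
 |x_1\cos2\alpha+ix_2-x_3\sin2\alpha|^2+\|(\Id-JJ^\dagger)L'\phi_\alpha\|^2 .
\]
The average of this over uniform $\alpha$ is at least $\Tr(L'^\dagger L')/4\ge\|L'\|^2/4$.

The probability of the outcome has the form $\|L\phi_\alpha\|^2=s_1^2\cos^2(\alpha-\alpha_0)+s_2^2\sin^2(\alpha-\alpha_0)$, where $s_1$ and $s_2$ are within $\|L'\|$ of $|z|$. Differentiation and Cauchy--Schwarz show that $\|L\phi_\alpha\|$ is Lipschitz in $\alpha$ with constant $|s_1-s_2|\le2\|L'\|$.

The squared Hellinger distance $\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$ is subadditive over independent rounds, and it bounds the squared total variation distance. Summing over outcomes and rounds, and averaging over any random seed, gives $1/9\le64\epsilon^2\,\E_\alpha\mathsf D(J\phi_\alpha)$.

(b) For $\gamma\in[0,1/2]$ define a distribution on spins $\omega_x=\pm1$ and a state by
\[
 \pi_\gamma(\omega)=2^{-R-2}(1+\gamma\omega_{R+1})\prod_{x=0}^{R}(1+\lambda\omega_x\omega_{x+1}),\qquad
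 \psi_\gamma=\sum_\omega\sqrt{\pi_\gamma(\omega)}\,|\omega\rangle .
\]
Then $\psi_\gamma=(\Id+\gamma Z_{R+1})^{1/2}\psi_0$, and the expectation of $Z_0$ in $\psi_\gamma$ is $\gamma\lambda^{R+1}$.

We check that $\psi_\gamma$ is a gapped ground state. Let $P_x$ project spin $x$, controlled on its neighbours, onto the vector of square roots of its conditional probabilities. The Hamiltonian $\sum_x(\Id-P_x)$ annihilates $\psi_\gamma$, and is similar to minus the generator of the heat-bath dynamics of $\pi_\gamma$. Flipping one neighbour changes the conditional distribution of a spin, in total variation, by $\lambda/(1+\lambda^2)$ in the interior and by at most $\lambda$ at the ends. Under the optimal coupling of updates, the largest single-site disagreement probability thus decays at rate at least $1-2\lambda/(1+\lambda^2)\ge(1-\lambda)^2/2$. This rate is a lower bound on the gap. After dropping the identity term and dividing by three, all Pauli coefficients lie in $[-1,1]$, and the gap is at least $\Delta$.

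Take $\gamma=3\epsilon/\lambda^{R+1}$, and fix a round and a history. Under $\psi_0$, let outcome $y$ have probability $P_0(y)$ and leave the state $\sigma_y$. The instrument does not act on site $R+1$, so
\[
 P_\gamma(y)=P_0(y)(1+u_y),\qquad u_y=\gamma\Tr(\sigma_yZ_{R+1}).
\]
The mean of $Z_{R+1}$ in $\psi_0$ is zero. The Fuchs--van de Graaf inequality therefore gives $u_y^2\le4\gamma^2(1-\langle\psi_0|\sigma_y|\psi_0\rangle)$. Also $\sum_yP_0(y)u_y=0$, and $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$. By the chain rule, the relative entropy of the whole record under $\psi_0$ with respect to $\psi_\gamma$ is at most $4\gamma^2\mathsf D(\psi_0)$. By Pinsker's inequality it is at least $2/9$, which gives the claim.
\end{proof}

For fixed $\Delta<1/6$, part (b) shows that disturbance $\polylog(1/\epsilon)$ requires $R=\Omega(\log(1/\epsilon))$, matching Theorem~\ref{thm:main}. Letting $\lambda\to1$ shows that some assumption such as a gap is needed: without a lower bound on the gap, every fixed radius forces disturbance $\Omega(\epsilon^{-2})$.

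\section{Discussion and open problems}\label{sec:discussion}

Polylogarithmic disturbance does not require the measured system to be pure or small. It is enough that the observable splits into an approximate annihilator of the state and its adjoint, and that this splitting can be found with few clicks. A spectral gap provides both. Lemma~\ref{lem:gap} also gives the regret a physical meaning in this setting, since it bounds the energy that the measurements deposit in the system.

The polynomial degrees in our bounds are large, and we have not optimized them. We do not know whether regret $\bigO(\log(1/\epsilon))$ is attainable at fixed gap. The optimal radius is determined as a function of $\epsilon$, but our bounds leave its dependence on the gap between $\Delta^{-1/2}$ and $\Delta^{-1}$. For tomography of a whole lattice state, it would be interesting to improve the infidelity from $\widetilde\bigO(n^2/t)$ to $\widetilde\bigO(n/t)$ while keeping the probes local and the running time polynomial. Our probes use ancillas and projectors of high rank, so our results do not settle the dimension dependence in the rank-one model of~\cite{LT}.

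Finally, the hard instance in Theorem~\ref{thm:lower}(b) rests on correlations between the observable and the unmeasured region. This suggests that critical ground states, whose correlations decay algebraically, obey a power-law trade-off between radius and disturbance. Whether a learner can attain such a trade-off without knowing the Hamiltonian is open.

\end{document}
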